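# The Reflection Floor of Dielectric Coatings in Air

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hardy space bounds for optical coatings use only causality and passivity. We study what they miss for lossless, nondispersive stacks of two materials with refractive indices $1<a<b$, at normal incidence from air, on a substrate with index in $[a,b]$. The number and thickness of the layers are unrestricted. The least possible maximum of the reflection amplitude on a band $[\omega_1,\omega_2]$ is positive and exponentially small in $\gamma=(\omega_2+\omega_1)/(\omega_2-\omega_1)$. As $a\to1$ with $b$ fixed, we show that it equals $r^{\gamma(1+o(1))}$, uniformly in the band, where $r=(a-1)/(a+1)$. The lower bound comes from a ridge inequality for the reflection coefficient. In the same limit, and on a logarithmic scale, this inequality leads to a characterization of the attainable piecewise continuous bounds on the amplitude. Finally, we show that in the limit of large dispersion the same law governs the error of dispersion compensating mirrors, although their Hardy space bound tends to zero.

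## 1 Introduction and Motivation

Fix refractive indices $1<a<b$ and $n_s\in[a,b]$. A *coating* consists of finitely many layers of index $a$ or $b$, of arbitrary thicknesses, between air (index 1) and a substrate of index $n_s$. Let $\mathcal R$ be the set of reflection coefficients of coatings at normal incidence. It is contained in the unit ball of the Hardy space $H^\infty(\mathbb C^+)$, where $\mathbb C^+$ is the upper half-plane. We study the problem

$$\begin{array}{ll}\text{minimize}&\|R-\phi\|_{L^\infty(K)}\\ \text{subject to}&R\in\mathcal R,\end{array}\tag{C-OPT}$$

where $K\subset(0,\infty)$ is a finite union of compact intervals of positive length and $\phi\in C(K)$.

### 1.1 Motivation

The target $\phi=0$ asks for an antireflection coating, and a unimodular target asks for a dispersion compensating mirror. Schneck [14] bounds the mirror problem from below by replacing $\mathcal R$ with the real symmetric part of the unit ball of $H^\infty(\mathbb C^+)$. He points out that no usable description of the realizable reflection coefficients is available.

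This relaxation does not see the materials. Its value is zero for $\phi=0$, and for a smooth phase it tends to zero as the prescribed delay grows. Designers observe something else. The reflectance of numerically optimized antireflection coatings levels off as the thickness increases, and empirical formulas have been fitted to their performance and to its limit [1, 4, 17, 18]. The dispersion of chirped mirrors oscillates around its target. These oscillations are attributed to the mismatch with air [11], and they led to mirror pairs [9] and Brewster-angle mirrors [16]. Our aim is to derive both effects, and their dependence on the bandwidth, from the wave equation.

### 1.2 Related problems

The Bode–Fano theory [6] limits the matching of a reactive load by an arbitrary lossless network. Our load is purely resistive, and the obstruction comes from the restricted network. The quarter-wave transformers of Young [19] reach any reflection level, but they need indices arbitrarily close to 1. Transmission sum rules, as in the recent work of Kats [10], bound the thickness of a mirror and impose nothing when the thickness is free.

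The inequality behind our results resembles $|p(\zeta)|\le p(|\zeta|)$ for polynomials with positive coefficients. Our lower bound is modelled on Obrechkoff's inequality for such polynomials, see [5]. For general bounds on $|R|$ we use the description of their limit potentials by Bergweiler and Eremenko [2].

### 1.3 Previous and new results

Let $\mathcal R_*$ be the closure of $\mathcal R$ under locally uniform convergence in $\mathbb C^+$. This closure accounts for infinitely thick coatings. We define the *reflection floors*

$$\rho(K)=\inf_{R\in\mathcal R}\|R\|_{L^\infty(K)},\qquad \rho_*(K)=\inf_{R\in\mathcal R_*}\|R\|_{L^\infty(K)}.$$

Throughout, $I=[\omega_1,\omega_2]$ with $0<\omega_1<\omega_2$, and

$$\gamma=\frac{\omega_2+\omega_1}{\omega_2-\omega_1},\qquad r=\frac{a-1}{a+1},\qquad\Lambda=\log\frac1r .$$

Classical arguments give two lower bounds. If all layers are quarter-wave layers at the center of $I$, then $R$ is periodic and Jensen's formula gives $\|R\|_{L^\infty(I)}\ge r^\gamma$. For arbitrary layers, the two-constants theorem gives only the exponent $\pi/(2\arcsin(1/\gamma))$. For an octave these exponents are $3$ and about $4.62$. We prove that, as $a\to1$, the true exponent for arbitrary layers is $\gamma$.

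**Theorem 1.** *Put $\nu_0=\sqrt{ab}$ and*

$$r_-=\max\Big\{r^{\pi/2},\frac r{13(2\Lambda+3)}\Big\},\qquad r_0=\frac{\nu_0-1}{\nu_0+1},\qquad\eta=\frac{16\nu_0^3(\sqrt b-\sqrt a)^2}{(\nu_0^4-1)^2}.$$

1. *For all $1<a<b$ and every band $I$,*
$$r_-^{\,\gamma}\le\rho_*(I)\le\rho(I)\le r_0\,e^{-2\eta(\gamma-1)}.$$
2. *For each $b$ there is $a_0\in(1,b)$ such that $\rho(I)\le(40\Lambda^3r)^\gamma$ for $1<a\le a_0$ and every band $I$.*

*In particular, as $a\to1$ with $b$ fixed, uniformly in $I$,*

$$\log\frac1{\rho(I)}=\frac{\omega_2+\omega_1}{\omega_2-\omega_1}\Big(\log\frac1r+O\big(\log\log\tfrac1r\big)\Big),\tag{1}$$

*and the same holds for $\rho_*(I)$.*

A *mask* is a bounded function $\psi\ge0$ with compact support in $(0,\infty)$ and finitely many discontinuities. Let $\mathcal P\psi$ be the Poisson integral of $\psi(|\cdot|)$ in $\mathbb C^+$. Let $\mathcal U$ be the convex cone of subharmonic functions $u\le0$ on $\mathbb C^+$, $u\not\equiv-\infty$, with

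$$u(-x+iy)=u(x+iy)\le u(iy).$$

By the three lines theorem $u(iy)$ is convex in $y$. It is therefore nonincreasing, with a limit $u(i\infty)$. We define the linear program

$$\mathcal V(\psi)=\inf\{-u(i\infty):u\in\mathcal U,\ u\le-\mathcal P\psi\}.$$

**Theorem 2.** *Fix $b$ and a mask $\psi$. If $\mathcal V(\psi)<1$, then for all $a$ sufficiently close to 1 there is $R\in\mathcal R$ with $|R|\le r^\psi$ on $(0,\infty)$. If $\mathcal V(\psi)>1$, then for all $a$ sufficiently close to 1 there is none. In particular, $\rho(K)=r^{1/\mathcal V(1_K)+o(1)}$ as $a\to1$.*

The third result holds for all materials. It describes the trade-off between the amplitude and phase errors of a mirror in terms of logarithmic capacity. In our sign convention, a positive derivative of the phase is a delay.

**Theorem 3.** *Let $\varphi$ be real-valued and analytic near $I$, with $\varphi'>0$ on $I$ and $\varphi''\not\equiv0$. Put $\phi_\lambda=e^{i\lambda\varphi}$, and let $\mathbb D$ be the unit disk.*

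1. *If $T\subset\overline{\mathbb D}$ is compact and $\operatorname{cap}T<\rho_*(I)$, then for all large $\lambda$ no $R\in\mathcal R$ satisfies $R/\phi_\lambda\in T$ on $I$.*
2. *If $T\subset\mathbb D$ is a simply connected domain and $\operatorname{cap}T>\rho(I)$, then for all large $\lambda$ some $R\in\mathcal R$ satisfies $R/\phi_\lambda\in T$ on $I$.*
3. *For $L\ge1$ let $E_L(\lambda)$ be the infimum of $\|R_1\cdots R_L-\phi_\lambda\|_{L^\infty(I)}$ over $R_1,\dots,R_L\in\mathcal R$. Then*
$$r_-^{\,L\gamma}\le\liminf_{\lambda\to\infty}E_L(\lambda)\le\limsup_{\lambda\to\infty}E_L(\lambda)\le2\rho(I)^L.$$
*For $L=1$ the lower bound can be replaced by $\rho_*(I)$.*

We do not know whether $\rho_*=\rho$. For fixed materials, Theorem 1 determines $\log\rho(I)$ only up to constant factors that depend on $a$ and $b$. We also make no attempt to keep the number of layers small.

The paper is organized as follows. Section 2 describes the model. Section 3 contains the ridge inequality and the lower bounds. In Section 4 we turn functions on the disk into coatings. Theorems 1, 2 and 3 are then proved in Sections 5, 6 and 7.

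## 2 Assumptions and notation

A *stack* is a piecewise constant function $n(\xi)$ with finitely many jumps, equal to 1 for $\xi<0$ and with values in $[a,b]$ for $\xi>0$. Coatings are special stacks. At the frequency $z=x+iy$, let $E$ solve $E''+z^2n^2E=0$ with $E=e^{izn\xi}$ for large $\xi$. For $\xi<0$ it is a multiple of $e^{iz\xi}+R(z)e^{-iz\xi}$, and this defines $R$. The admittance $Y=E'/(izE)$ satisfies

$$Y'=iz(n^2-Y^2),\qquad -R=\frac{Y(0)-1}{Y(0)+1}.\tag2$$

Consider a layer of index $n$ and thickness $h$, and let $w=(Y-n)/(Y+n)$ at its back face. For any $\nu>0$ we have at its front face

$$\frac{Y-\nu}{Y+\nu}=\frac{\alpha+\zeta w}{1+\alpha\zeta w},\qquad\alpha=\frac{n-\nu}{n+\nu},\quad\zeta=e^{2iznh}.\tag3$$

Hence $\Re Y>0$ at every depth when $y\ge0$. Thus $R$ is analytic with $|R|<1$ on the closed upper half-plane, and $R(-\bar z)=\overline{R(z)}$. For real $z$, the map (3) is an automorphism of $\mathbb D$.

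We call a function on $(0,\infty)$ *attainable* if it is a locally uniform limit of functions in $\mathcal R$.

**Lemma 4.** *The reflection coefficient of every stack is attainable. In particular, $\rho(K)$ does not depend on $n_s$, and $\rho(K)\le r$.*

*Proof.* Fix a compact set $J\subset(0,\infty)$. Replace the substrate of the stack, of index $\nu$, by a geometric progression of indices that leads from $\nu$ to $n_s$ in $M$ steps. Give these layers a common optical thickness $nh$ such that $\zeta\ne1$ on $J$. Every step acts by the same automorphism (3), with $\alpha=O(1/M)$. This hyperbolic isometry has a fixed point of size $O(1/M)$, so all iterates of $0$ are $O(1/M)$. The change in $R$ therefore tends to zero uniformly on $J$.

Next, replace each layer of index $n$ by thin alternating layers of index $a$ and $b$, in such a proportion that the mean squared index is $n^2$. The transfer matrices converge uniformly on $J$ by the Lie product formula. $\square$

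By $\mathcal W$ we denote the power series $F=\sum_{k\ge0}F_k\zeta^k$ with real, absolutely summable coefficients. The *partial sums* of a power series $F$ are the numbers $F_0+\dots+F_k$. We write $\|\cdot\|_2$ for the norm of $H^2(\mathbb D)$.

## 3 Lower bounds

**Theorem 5** (Ridge inequality)**.** *Every $R\in\mathcal R_*$ satisfies*

$$|R(iy)|\ge r,\qquad\left|\frac{R(x+iy)}{x+iy}\right|\le\frac{|R(iy)|}y,\qquad x\in\mathbb R,\ y>0.$$

*Proof.* It suffices to consider $R\in\mathcal R$. Put $\kappa=-iz$, so that $\Re\kappa=y$, and let a dot denote $-d/d\xi$. For $z=iy$, equation (2) reads $\dot Y=y(n^2-Y^2)$. It leaves $[a,b]$ invariant, which gives the first inequality.

For general $z$ put $Q=\kappa^{-1}(Y-1)/(Y+1)$ and $\chi=(n^2-1)/2\ge0$. Then (2) becomes

$$\dot Q=-2\kappa Q+\chi(1-\kappa Q)^2.$$

Write $Q=me^{i\vartheta}$ with $m=|Q|$, and put $w=\kappa m$. Where $m>0$,

$$\dot m=-2ym+\chi\big(\Re[e^{i\vartheta}(1+w^2)]-2ym\big).$$

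We have $|w|<1$ because $\Re Y>0$. Therefore

$$|1+w^2|^2=(1-|w|^2)^2+4(\Re w)^2\le\big(1+(\Re w)^2\big)^2=(1+y^2m^2)^2.$$

It follows that the Lipschitz function $m$ satisfies

$$\dot m\le-2ym+\chi(1-ym)^2$$

almost everywhere. (Where $m=0$, use $|\dot Q|=\chi$.) The function $Q$ that belongs to the frequency $iy$ solves the corresponding equation, and in the substrate it is at least $m$, because $|\kappa|\ge y$. The comparison principle for scalar equations gives the second inequality. $\square$

**Corollary 6.** *For every $R\in\mathcal R_*$ and every $P>0$,*

$$\frac2P\int_0^P\Big(1-\frac\omega P\Big)\log\frac1{|R(\omega)|}\,d\omega\le\Lambda+\log(2\Lambda+3)+\frac52.\tag4$$

*Proof.* By scaling we may take $P=1$. Put $k(x)=\max\{1-|x|,0\}$ and $u=\log|R/z|$, and let

$$\Phi(y)=\int k(x)u(x+iy)\,dx,\qquad\Psi(y)=\int k(x)\log\frac1{|R(x+iy)|}\,dx.$$

Since $u_{yy}\ge-u_{xx}$ and $k''=\delta_{-1}-2\delta_0+\delta_1$, Theorem 5 gives

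$$\Phi''(y)\ge2u(iy)-u(1+iy)-u(-1+iy)\ge0$$

in the sense of distributions. To justify the conclusion, first convolve $u$ in $x$ with a smooth approximate identity. The convolution is subharmonic and at most $u(iy)$. It converges locally uniformly on the imaginary axis, where $R$ has no zeros.

Thus $\Phi$ is convex. As $\Phi(y)\le-\log y$, it is nonincreasing. Fatou's lemma and $\int k(x)\log|x|\,dx=-3/2$ now yield

$$\Psi(0)\le\Psi(y)+\log(1+y)+\tfrac32,\qquad y>0.\tag5$$

It remains to choose $y$. There is a rotation invariant probability measure $\varrho$ on $\overline{\mathbb D}$ under which the real part has density $k$. Indeed, under the uniform measure on a sphere of radius $h$ in $\mathbb R^3$, each coordinate is uniform on $[-h,h]$. We project this measure to the plane and average over $0<h<1$ with weight $2h$.

The function $\log(1/|R|)$ is nonnegative and superharmonic, so for $t>1$

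$$\int\log\frac1{|R(it+w)|}\,d\varrho(w)\le\log\frac1{|R(it)|}\le\Lambda.$$

Integration over $1<t<2\Lambda+3$ gives $\int_2^{2\Lambda+2}\Psi(y)\,dy\le(2\Lambda+2)\Lambda$. Hence $\Psi(y)\le\Lambda+1$ for some $y\in[2,2\Lambda+2]$. Insert this $y$ into (5). $\square$

**Corollary 7.** *If $R_1,\dots,R_L\in\mathcal R_*$, then $\|R_1\cdots R_L\|_{L^\infty(I)}\ge r_-^{\,L\gamma}$.*

*Proof.* For $P=\omega_1+\omega_2$, the weight in (4) gives $I$ the mass $1/\gamma$. Adding (4) for the $L$ factors and using $e^{5/2}<13$, we get the bound $\big(r/(13(2\Lambda+3))\big)^{L\gamma}$.

At the point $i\sqrt{\omega_1\omega_2}$ the product has modulus at least $r^L$, and $I\cup(-I)$ has harmonic measure $\frac2\pi\arcsin\frac1\gamma\ge\frac2{\pi\gamma}$. The two-constants theorem gives the bound $r^{\pi L\gamma/2}$. $\square$

With Jensen's inequality, (4) also shows that the mean of $|R|^2$ over $I$ is at least $\frac12\big(r/(13(2\Lambda+3))\big)^{2\gamma}$. So (1) will hold for the root mean square of $R$ as well.

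## 4 From functions on the disk to coatings

Let $F\in\mathcal W$ with $\|F\|_\infty<1$, and let $\alpha_0,\alpha_1,\ldots\in(-1,1)$ be its Schur parameters. Given $\nu>0$, put

$$\theta_k=\sum_{j=0}^k\operatorname{artanh}\alpha_j,\qquad n_k=\nu e^{2\theta_k}.$$

Formula (3) is one step of the Schur algorithm. Hence layers of indices $n_0,n_1,\dots$ and optical thickness $\pi/P$ should produce the admittance

$$Y(\omega)=\nu\,\frac{1+F(e^{2\pi i\omega/P})}{1-F(e^{2\pi i\omega/P})}.\tag6$$

The difficulty is to keep all $n_k$ in $[a,b]$. We control them with a form of the discrete Marchenko equation, compare [3].

**Lemma 8.**

1. *If all $n_k$ lie in $[a,b]$, then for every $P>0$ the function (6) is a uniform limit of admittances $Y(0)$ of stacks.*
2. *Let $S_k$ be the partial sums of $F$, and let $H=(F_{k-i-j})_{i,j=0}^k$, where $F_l=0$ for $l<0$. Then $\|H\|\le\|F\|_\infty$. For every $s\in\mathbb R$,*
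$$\sinh\theta_k-s\cosh\theta_k=\frac{\langle d,v\rangle}{\sqrt{\langle e_0,v\rangle}},\tag7$$
*where $e_0=(1,0,\dots,0)^\top$, $v=(1-H^2)^{-1}e_0$ and $d=(S_k-s,\dots,S_0-s)^\top$.*

*Proof.* The function $(1+\zeta F)/(1-\zeta F)$ lies in $\mathcal W$ and has positive real part on $\partial\mathbb D$. By the theorems of Geronimus and Baxter [15, Chapters 3 and 5], this implies $\sum|\alpha_k|<\infty$. The $k$-th Schur approximant of $F$ corresponds to the stack that ends with the substrate $n_k$. On $\partial\mathbb D$, consecutive approximants have hyperbolic distance $2\operatorname{artanh}|\alpha_{k+1}|$. They therefore converge uniformly to $F$, which proves part 1.

Up to the order of its rows, $H$ is a section of the Toeplitz matrix of $F$. This gives the norm bound. Iterating (3), we obtain

$$F=\frac{p+q^*w}{q+p^*w},\qquad qq^*-pp^*=D\zeta^k,\qquad D=\prod_{j\le k}(1-\alpha_j^2).$$

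Here $w$ is analytic with $w(0)=0$, the polynomials $p,q$ have degree at most $k$, and $p^*(\zeta)=\zeta^kp(1/\zeta)$. The polynomials start from $(p,q)=(\alpha_0,1)$, and the next pair is $(p+\alpha_{k+1}\zeta q^*,\,q+\alpha_{k+1}\zeta p^*)$. In particular,

$$q(0)=1,\qquad q(1)\pm p(1)=\prod_{j\le k}(1\pm\alpha_j)=\sqrt D\,e^{\pm\theta_k}.$$

Modulo $\zeta^{k+1}$ we have $Fq=p$ and $q^*-Fp^*=D\zeta^k$. For the coefficient vectors this means $Hq=p^*$ and $q-Hp^*=De_0$. Hence $q=Dv$, and

$$\langle e_0,v\rangle=\frac1D,\qquad\langle\mathbf 1,v\rangle=\frac{\cosh\theta_k}{\sqrt D},\qquad\langle H\mathbf 1,v\rangle=\frac{\sinh\theta_k}{\sqrt D},$$

where $\mathbf 1=(1,\dots,1)^\top$. Since $d=H\mathbf 1-s\mathbf 1$, we get (7). $\square$

The next lemma shows that, apart from factors that are polynomial in $N$, nonnegative partial sums are all we need.

**Lemma 9.** *For each $b$ there is $N_0\ge4$ with the following property. Let $g\in\mathcal W$ have $\|g\|_\infty\le1$ and nonnegative partial sums $\sigma_k$, and put $\sigma=g(1)$. Suppose that for some integer $N\ge N_0$*

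$$\sum_{k\ge0}(\sigma_k-\sigma)^2\le\frac{N\sigma^2}4,\qquad g(0)\ge2N^{3/2}r.$$

*Then for every $P>0$ there is an attainable $R$ with $|R(\omega)|\le\frac12|g(e^{2\pi i\omega/P})|$.*

*Proof.* Put $\delta=N^{-1/2}$, $\nu=1$ and $F=\frac\delta N(1+\zeta+\dots+\zeta^{N-1})g$. Then $|F|\le\delta|g|$, and

$$S_k=\frac\delta N(\sigma_{k-N+1}+\dots+\sigma_k),$$

where $\sigma_j=0$ for $j<0$. Thus $S_0\le\dots\le S_{N-1}$. By the Cauchy–Schwarz inequality, $|S_k-\delta\sigma|\le\delta\sigma/2$ for $k\ge N-1$. Moreover $g(0)\le(1+\sqrt N/2)\sigma\le N\sigma/2$. Together these give

$$2r\le N^{-3/2}g(0)\le S_k\le\tfrac32\delta\qquad\text{for all }k.\tag8$$

For $k<N$ we use (7) with $s=0$, and then $\|d\|\le\sqrt N S_k$. For $k\ge N$ we take $s=\delta\sigma\le2S_k$. The sequence $(S_j-s)_{j\ge0}$ is a moving average of $\delta(\sigma_j-\sigma)1_{j\ge0}$ plus a sequence with at most $N$ nonzero terms, each of modulus at most $s$. Hence $\|d\|\le\frac32\sqrt Ns\le3\sqrt NS_k$.

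Since $\|H\|\le\delta$, we have $v/\sqrt{\langle e_0,v\rangle}=e_0+O(\delta^2)$ in norm. In both cases (7) therefore gives

$$\sinh\theta_k-s(\cosh\theta_k-1)=S_k(1+O(\delta)).$$

Now $0\le s\le\delta$ and $\cosh\theta-1\le|\sinh\theta|$. Using (8), we conclude that

$$\frac{n_k-1}{n_k+1}=\tanh\theta_k=S_k(1+O(\delta))$$

with an absolute constant. If $N_0$ is large enough, (8) shows that all $n_k$ lie in $[a,b]$. By Lemmas 8 and 4, $R=-F(e^{2\pi i\omega/P})$ is attainable. $\square$

## 5 One band

Let $P=\omega_1+\omega_2$ and $\beta=\pi-\pi/\gamma$. The map $\omega\mapsto e^{2\pi i\omega/P}$ takes both $I$ and $-I$ to the arc $\{e^{i\vartheta}:\beta\le\vartheta\le2\pi-\beta\}$. For $\ell>0$, let $f$ be the outer function with modulus $e^{-\gamma\ell}$ on this arc and modulus 1 elsewhere:

$$f(\zeta)=\exp\Big(-\ell+\frac{2\gamma\ell}\pi\sum_{k\ge1}\frac{\sin k\beta}k\zeta^k\Big).\tag9$$

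It continues analytically across $\partial\mathbb D\setminus\{e^{\pm i\beta}\}$, and $f(1)=1$. Differentiation gives

$$(1-2\zeta\cos\beta+\zeta^2)f'=\mu f,\qquad\mu=\frac{2\gamma\ell}\pi\sin\frac\pi\gamma .\tag{10}$$

For $0<t<1$ we have $\sin\pi t\ge\pi t(1-t)$ and $\cos(\pi t/2)\ge1-t$. Therefore

$$\mu\ge2\ell\Big(1-\frac1\gamma\Big),\qquad f'(1)=\frac{\gamma\ell}\pi\tan\frac\pi{2\gamma}<\frac{\gamma\ell}{2(\gamma-1)}.\tag{11}$$

**Lemma 10.** *If $\mu\ge2$, then all partial sums of $(1+\zeta)f$ are positive.*

*Proof.* Let $S_j$ be the partial sums of $f$, with $S_j=0$ for $j<0$. Those of $(1+\zeta)f$ are $A_j=S_j+S_{j-1}$. With $\tau=2+2\cos\beta\in(0,4)$, comparison of coefficients in (10) gives

$$(j+1)A_{j+1}-2A_j-(j-1)A_{j-1}=(\tau j+\mu)(S_j-S_{j-1}),\qquad j\ge0.$$

Put $w_j=1/(\tau j+\mu)$. We multiply by $w_jA_j$ and sum over $0\le j\le k$. The right-hand side telescopes, and we obtain

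$$(k+1)w_kA_kA_{k+1}=S_k^2+2\sum_{j=0}^kw_jA_j^2-\sum_{j=0}^{k-1}c_jA_jA_{j+1},\tag{12}$$

where $c_j=(j+1)w_j-jw_{j+1}=w_jw_{j+1}\big(\tau(2j+1)+\mu\big)$. Since $\mu\ge\tau/3$,

$$\big(\tau(2j+1)+\mu\big)^2\le\big(\tau(2j+1)+2\mu\big)^2-\tau^2=\frac4{w_jw_{j+1}}.$$

Hence $c_j|A_jA_{j+1}|\le w_jA_j^2+w_{j+1}A_{j+1}^2$, and the right-hand side of (12) is at least $w_0A_0^2$. As $A_0=e^{-\ell}>0$, the claim follows by induction. $\square$

We need one more estimate. Suppose that $g$ has real coefficients, is bounded by 1 in $\mathbb D$, and is analytic at 1 with $g(1)=1$. Then

$$\lim_{t\uparrow1}\Big\|\frac{g(t\zeta)-g(t)}{1-\zeta}\Big\|_2^2=\Big\|\frac{1-g}{1-\zeta}\Big\|_2^2\le g'(1).\tag{13}$$

The equality holds by bounded convergence. For the inequality, $|1-g|^2\le2\Re(1-g)$ and Poisson's formula give $\|(1-g)/(1-t\zeta)\|_2^2\le2(1-g(t))/(1-t^2)$, and we let $t\uparrow1$.

*Proof of Theorem 1.* The lower bound is Corollary 7. It suffices to prove the upper bounds for $\rho(J)$, where $J$ is any compact interval in the interior of $I$. Indeed, we can then enlarge $I$ slightly and use that the bounds are continuous in $\gamma$.

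*Part 1.* Choose $\ell$ by $\gamma\ell=2\eta(\gamma-1)$, so that $f'(1)<\eta$ by (11). Put

$$G=\frac{r_0f-r_0}{1-r_0^2f},\qquad F(\zeta)=G(t\zeta)-G(t),\qquad\nu=\nu_0,$$

where $t<1$. As $t\uparrow1$, we have, as in (13),

$$\|F\|_\infty\le\frac{2r_0}{1+r_0^2}+o(1),\qquad\Big\|\frac F{1-\zeta}\Big\|_2^2\le\frac{r_0^2f'(1)}{(1-r_0^2)^2}+o(1).$$

We apply (7) with $s=0$ and use the Cauchy–Schwarz inequality for the positive matrix $(1-H^2)^{-1}$. For $t$ close to 1 and all $k$ this gives

$$\sinh^2\theta_k\le\frac{\|F/(1-\zeta)\|_2^2}{1-\|F\|_\infty^2}<\frac{r_0^2(1+r_0^2)^2}{(1-r_0^2)^4}\,\eta=\Big(\frac{\nu_0^4-1}{8\nu_0^2}\Big)^2\eta=\sinh^2\Big(\frac14\log\frac ba\Big).$$

Thus all $n_k$ lie in $[a,b]$. By Lemmas 8 and 4, the function $R=-(r_0+F)/(1+r_0F)$, evaluated at $e^{2\pi i\omega/P}$, is attainable. As $t\uparrow1$ it tends to $-r_0f$ uniformly on $J$. Hence $\rho(J)\le r_0e^{-\gamma\ell}$.

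*Part 2.* Choose $\ell$ by $e^{-\ell}=40\Lambda^3r$, and let $N=\lceil4\Lambda^2\rceil$. We take $a_0$ so close to 1 that $2\le\ell\le\Lambda-2$, $N\ge N_0$ and $N^{3/2}\le10\Lambda^3$ for $a\le a_0$.

If $\ell(1-1/\gamma)<1$, then $\gamma\ell<\ell^2/(\ell-1)\le\Lambda$. In this case $\rho(J)\le r\le e^{-\gamma\ell}$ by Lemma 4.

Otherwise (11) gives $\mu\ge2$ and $f'(1)<\ell^2/2$. Put $g_0=(1+\zeta)f/2$ and $g(\zeta)=g_0(t\zeta)$. The partial sums of $g$ are convex combinations of those of $g_0$, so they are positive by Lemma 10. We have $g_0'(1)<\Lambda^2\le N/4$. By (13), the first condition of Lemma 9 therefore holds for $t$ close to 1. The second holds because $g(0)=20\Lambda^3r$. Applying Lemma 9 and letting $t\uparrow1$, we obtain $\rho(J)\le e^{-\gamma\ell}$. $\square$

## 6 General masks

We use the following result. In [2] it is stated for the Riesz measure, scaled to have mass at most 1. The convergence of the potentials is shown in the appendix there, and additive constants can be absorbed into the polynomials.

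**Theorem 11** (Theorem 1 in [2])**.** *Let $V\not\equiv-\infty$ be subharmonic in $\mathbb C$, with $V(\zeta)\le O(\log|\zeta|)$ at infinity and $V(\bar\zeta)=V(\zeta)\le V(|\zeta|)$. Then there are polynomials $p_j$ with positive coefficients and numbers $m_j>0$ such that $m_j^{-1}\log|p_j|\to V$ in $L^1_{\rm loc}(\mathbb C)$.*

We also use Hartogs' lemma [7, Theorem 3.2.13]. It says that if subharmonic functions $u_j$ converge to a subharmonic $u$ in $L^1_{\rm loc}$, then $\limsup_j\sup_X(u_j-h)\le\sup_X(u-h)$ for every compact set $X$ and every $h\in C(X)$.

*Proof of Theorem 2.* Suppose first that $|R_a|\le r^\psi$ for some coatings along a sequence $a\to1$. The functions $u_a=\Lambda^{-1}\log|R_a|$ are subharmonic and even in $x$. They satisfy $u_a\le-\mathcal P\psi$ and $u_a(iy)\ge-1$. By Theorem 5 and the three lines theorem, $v_a(y)=u_a(iy)-\Lambda^{-1}\log y$ is convex, and

$$u_a(z)\le v_a(y)+\Lambda^{-1}\log|z|.$$

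Along a subsequence, $u_a$ converges in $L^1_{\rm loc}$ to a subharmonic function $u$, and $v_a$ converges locally uniformly to a function $v\ge-1$. Then $u\le-\mathcal P\psi$ and $u(x+iy)\le v(y)$, while Hartogs' lemma gives $u(iy)\ge v(y)$. So $u\in\mathcal U$ and $\mathcal V(\psi)\le1$. This proves the second assertion.

Now let $u\in\mathcal U$ satisfy $u\le-\mathcal P\psi$ and $u(i\infty)>-1$. We construct the coatings in three steps.

*Step 1: reduction to continuous masks.* For a band $I$, take $f$ from (9) with $\ell=1/\gamma$ and put $u_I(z)=\log|f(e^{2\pi iz/(\omega_1+\omega_2)})|$. On each circle $|\zeta|=t<1$, the harmonic measure of an arc centered at $-1$ is smallest at $\zeta=t$. Hence $u_I\in\mathcal U$. Also $u_I\le-\mathcal P1_I$ and $u_I(i\infty)=-1/\gamma$.

We surround each discontinuity of $\psi$ by a narrow band $I$ and add $\|\psi\|_\infty u_I$ to $u$. If the bands are narrow enough, the new function still has $u(i\infty)>-1$. It lies below $-\mathcal P\psi_1$ for a continuous mask $\psi_1\ge\psi$. We may thus assume that $\psi$ is continuous. Fix $\epsilon>0$ with $u(i\infty)>-1+4\epsilon$.

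*Step 2: periodization.* Choose $P$ with $\operatorname{supp}\psi\subset(0,P/4)$. Define

$$\tilde u(z)=\begin{cases}u(z),&0\le x\le P/4,\\ \max\{u(z),u(z-P/2)\},&P/4\le x\le P/2,\end{cases}$$

and extend $\tilde u$ to be even and $P$-periodic in $x$. Near the line $x=P/4$ we have $\tilde u\ge u$, with equality on the line because $u$ is even. Near the line $x=P/2$ we have $\tilde u\ge u(\cdot-P/2)$, with equality on the line because $u(x+iy)\le u(iy)$. So the sub-mean value property holds on both lines, and $\tilde u$ is subharmonic.

The formula $U(e^{2\pi iz/P})=\tilde u(z)$ now defines a subharmonic function $U\le0$ on $\mathbb D$. It satisfies $U(\bar\zeta)=U(\zeta)\le U(|\zeta|)$ and $U(0)=u(i\infty)$.

*Step 3: polynomials.* Put $A(\zeta)=\delta+(1-2\delta)\zeta$. Since $\mathcal P\psi$ is continuous up to the real line, for small $\delta>0$

$$U\big(A(e^{2\pi i\omega/P})\big)\le-\psi(\omega)+\epsilon,\qquad\omega\in\operatorname{supp}\psi .$$

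Let $B(\zeta)=C\log\big(|\zeta|/(1-\delta/2)\big)$, with $C>0$ so large that $B\le-\|\psi\|_\infty$ for $|\zeta|\le1-\delta$. Put $V=\max\{U,B\}-2\epsilon$ in $\mathbb D$ and $V=B-2\epsilon$ outside $\mathbb D$. Theorem 11 applies to $V$.

For $p=p_j$ and $m=m_j$ with $j$ large, the polynomial $g_1=p\circ A$ has positive coefficients and satisfies

$$g_1(1)\le1,\qquad|g_1(e^{2\pi i\omega/P})|\le e^{-m\psi(\omega)}\ \text{ on }\operatorname{supp}\psi,\qquad g_1(0)\ge e^{-m(1-\epsilon)}.$$

The first two inequalities follow from Hartogs' lemma. For the third, note that $m^{-1}\log p(\delta)$ is at least the mean of $m^{-1}\log|p|$ over the disk $|\zeta|\le\delta$. These means converge to the mean of $V$, which is at least $V(0)>-1+2\epsilon$.

Finally put $g=g_1^{\lceil\Lambda/m\rceil}$ and $N=\max\{N_0,4\deg g\}$. The partial sums of $g$ increase to $g(1)\le1$, so the first condition of Lemma 9 holds. The second holds for large $\Lambda$, since $N=O(\Lambda)$ and $g(0)\ge e^{-m}r^{1-\epsilon}$. We get an attainable function that is bounded by $\frac12r^\psi$ on $\operatorname{supp}\psi$, and hence a coating with $|R|\le r^\psi$ on $(0,\infty)$.

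The formula for $\rho(K)$ follows by applying both assertions to multiples of $1_K$. Here $0<\mathcal P1_K(i)\le\mathcal V(1_K)\le1$, and $\mathcal V$ is positively homogeneous. $\square$

## 7 Dispersion compensating mirrors

We place a weak chirped grating behind an antireflection coating, as in the double-chirped mirrors of [11]. The following lemma shows how much freedom the grating provides. Let $\phi_\lambda$ be as in Theorem 3.

**Lemma 12.** *Let $R_0$ be the reflection coefficient of a stack with substrate index $\nu_0$. Let $\Gamma:I\times\overline{\mathbb D}\to\overline{\mathbb D}$ be continuous, and analytic in the second variable, with $\Gamma(\omega,0)=R_0(\omega)$. Then*

$$\inf_{R\in\mathcal R}\|R-\Gamma(\cdot,\phi_\lambda)\|_{L^\infty(I)}\to0\qquad\text{as }\lambda\to\infty.$$

*Proof.* Replace the substrate by a structure with admittance $\nu_0(1+G)/(1-G)$. By (3), the reflection coefficient becomes $M_\omega(G)$, where $M_\omega$ is an automorphism of $\mathbb D$ that depends continuously on $\omega$ and has $M_\omega(0)=R_0(\omega)$.

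The function $M_\omega^{-1}(\Gamma(\omega,w))$ vanishes at $w=0$. By taking Fejér means in $w$, smoothing in $\omega$ and multiplying by a cutoff, we approximate it uniformly on $I\times\overline{\mathbb D}$ by finite sums $\sum_{j\ge1}c_j(\omega)w^j$ whose supremum on $\mathbb R\times\overline{\mathbb D}$ is less than 1. The $c_j$ are smooth and supported in a compact interval $I'\subset(0,\infty)$ on which $\varphi$ is analytic and $\varphi'>0$. By Lemma 4, it suffices to realize

$$G=\sum_{j\ge1}c_je^{ij\lambda\varphi}$$

by stacks up to an error $o(1)$, for one such sum.

Rescale so that $I'\subset(0,\pi)$, and put $P=2\pi$ and $\zeta=e^{i\omega}$. Extend $\varphi$ to $X=I'\cup(-I')$ as an odd function, and set $c_j(-\omega)=\overline{c_j(\omega)}$. Then $G$ and $W=G/(1-\zeta)$ are smooth on $\partial\mathbb D$ and have real Fourier coefficients. Two integrations by parts give constants $c,C>0$ with

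$$|\widehat W_l|\le C(\lambda+|l|)^{-2}\qquad\text{for }l\le c\lambda.\tag{14}$$

Let $\Pi_+$ and $\Pi_-$ be the projections onto the Fourier indices $\ge0$ and $\le0$. The function $F=(1-\zeta)\Pi_+W$ lies in $\mathcal W$ and has partial sums $S_l=\widehat W_l$. By (14), $\|F-G\|_\infty\to0$. In view of Lemma 8, with $\nu=\nu_0\in(a,b)$, it remains to show that $\sup_k|\theta_k|\to0$.

We use (7) with $s=0$. Since $\langle e_0,v\rangle\ge1$,

$$|\sinh\theta_k|\le\sum_{m\ge0}|\langle d,H^{2m}e_0\rangle|.$$

Here $\|d\|$ is bounded and $\|H\|$ stays away from 1. It is therefore enough to show that each term tends to zero along every sequence $(\lambda,k)$ with $\lambda\to\infty$, and we may pass to subsequences. If $k\le c\lambda$, then $\|d\|\to0$ by (14). So we assume that $k>c\lambda$ and $\lambda/k\to\tau\in[0,\infty)$.

Regard vectors as elements of $H^2(\mathbb D)$, and extend $H$ by zero. Then $(Hh)_i=\widehat{(Fh)}_{k-i}$ and $H^2=H^*H$. For $h$ in a bounded set this gives

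$$H^2h=\Pi_+\big(\overline G\zeta^k\,\Pi_-(\zeta^{-k}Gh)\big)+o(1),\qquad\langle d,h\rangle=\widehat{(Wh)}_k+o(1).\tag{15}$$

Fix $j\in\mathbb Z$ and $h\in L^2(X)$, and put $\vartheta=j\lambda\varphi-k\omega$. Then $\vartheta'/k$ converges uniformly to $j\tau\varphi'-1$. This function has finitely many zeros on $X$, because $\varphi'$ is analytic and not constant. We claim that

$$\Pi_-(he^{i\vartheta})=1_{\{j\tau\varphi'<1\}}\,he^{i\vartheta}+o(1)\ \text{ in }L^2,\qquad\int he^{i\vartheta}\,d\omega\to0.\tag{16}$$

By density and linearity we may assume that $h$ is smooth and supported in a compact interval without such zeros. There $\vartheta'$ has one sign, $|\vartheta'|$ is comparable to $k$, and $\vartheta''=O(k)$. If $l$ is zero or has the opposite sign, integration by parts shows that the $l$-th Fourier coefficient of $he^{i\vartheta}$ is $O(1/(k+|l|))$. This proves (16). In the same way, for $j\ne0$,

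$$\Pi_+(he^{ij\lambda\varphi})=1_{\{j>0\}}\,he^{ij\lambda\varphi}+o(1).\tag{17}$$

By (15)–(17) and induction on $m$,

$$H^{2m}e_0=h_0+\sum_{j\ne0}h_je^{ij\lambda\varphi}+o(1).$$

The sum is finite, and the functions $h_0\in L^2(\partial\mathbb D)$ and $h_j\in L^2(X)$ do not vary along the sequence. The second relations in (15) and (16) now give $\langle d,H^{2m}e_0\rangle\to0$. $\square$

*Proof of Theorem 3.* *Part 1.* Suppose that $R_\lambda/\phi_\lambda\in T$ on $I$ along a sequence $\lambda\to\infty$. By Montel's theorem we may assume that $R_\lambda\to R\in\mathcal R_*$ locally uniformly in $\mathbb C^+$. In a thin rectangle above $I$ we have $\Im\varphi>0$, so there $|\phi_\lambda|\le1$ and $\phi_\lambda\to0$.

Let $p$ be a monic polynomial of degree $m$. In the rectangle, the analytic functions $\phi_\lambda^m\,p(R_\lambda/\phi_\lambda)$ converge boundedly to $R^m$. By Cauchy's theorem, their integrals over any subinterval of $I$ converge to that of $R^m$. Hence $|R|^m\le\max_T|p|$ almost everywhere on $I$. The infimum of $\max_T|p|^{1/m}$ over all monic $p$ of positive degree is $\operatorname{cap}T$ [13, Section 5.5]. Therefore $\rho_*(I)\le\operatorname{cap}T$.

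*Part 2.* By Lemma 4 there is a stack with substrate index $\nu_0$ and $|R_0|<\operatorname{cap}T$ on $I$. Let $\chi:\mathbb D\to T$ be a Riemann map, and put $T_t=\chi(t\overline{\mathbb D})$ for $0\le t<1$. The capacity $c(t)$ of $T_t$ increases strictly and continuously from 0 to $\operatorname{cap}T$.

For $t>0$, let $\Psi_t(w)=c(t)w+\cdots$ map the exterior of $\overline{\mathbb D}$ conformally onto the exterior of $T_t$, and put $\Psi_0=\chi(0)$. By Radó's theorem on the convergence of conformal maps of Jordan domains [12, Theorem 2.11], $\Psi_t$ depends continuously on $t$ in $C(\partial\mathbb D)$. Write $R_0(\omega)=c(t)e^{i\vartheta}$ and define

$$\Gamma(\omega,w)=w\,\Psi_t(e^{i\vartheta}/w).$$

This function satisfies the hypotheses of Lemma 12. For $|w|=1$, the values $\Gamma(\omega,w)/w$ lie in a fixed compact subset of $T$. The assertion follows.

*Part 3.* As in part 1, along subsequences $R_{1,\lambda}\cdots R_{L,\lambda}-\phi_\lambda$ converges weakly\* on $I$ to a product of $L$ functions in $\mathcal R_*$. The lower bounds follow from Corollary 7 and the definition of $\rho_*$.

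For the upper bound, take a stack with substrate index $\nu_0$ for which $\|R_0\|_{L^\infty(I)}$ is close to $\rho(I)$. Let $\epsilon_1,\dots,\epsilon_L$ be the $L$-th roots of $-1$. We apply Lemma 12, with $\lambda/L$ in place of $\lambda$, to

$$\Gamma_j(\omega,w)=\frac{R_0-\epsilon_jw}{1-\overline{R_0}\,\epsilon_jw},\qquad j=1,\dots,L.$$

The product of the resulting reflection coefficients is, up to $o(1)$,

$$\prod_{j=1}^L\Gamma_j(\cdot,\phi_{\lambda/L})=\frac{R_0^L+\phi_\lambda}{1+\overline{R_0}^L\phi_\lambda}=\phi_\lambda e^{2i\vartheta},\qquad\vartheta=\arg\big(1+R_0^L\overline{\phi_\lambda}\big).$$

Its distance from $\phi_\lambda$ is $2|\sin\vartheta|\le2|R_0|^L$. $\square$

We close with three consequences for the design of strongly dispersive mirrors.

- Schneck [14] discusses giving up phase accuracy in order to gain reflectivity. Theorem 3 says that this exchange is governed by the capacity of the tolerance region. The arc $\{e^{i\vartheta}:|\vartheta|\le\delta\}$ has capacity $\sin(\delta/2)$. Hence, if first $\lambda\to\infty$ and then the required reflectivity tends to 1, the least phase error lies between $2\arcsin\rho_*(I)$ and $2\arcsin\rho(I)$.

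- As $a\to1$, the limiting error for $L$ mirrors is $r^{L\gamma(1+o(1))}$. For $L=2$, our construction is an exact form of the cancellation used in the mirror pairs of Kärtner et al. [9]. Theorem 3 shows that no other pair has a better exponent.

- At a fixed oblique angle and polarization, (3) holds for coatings with the indices replaced by admittances relative to air and with rescaled thicknesses, see [8]. Our results apply as long as these admittances satisfy $1<a<b$ and $n_s\in[a,b]$. For p-polarized light, $a\to1$ as the angle approaches the Brewster angle of the low-index material. So (1) also gives the rate at which the floor disappears for the mirrors of [16].

## References

[1] T. V. Amotchkina, *Empirical expression for the minimum residual reflectance of normal- and oblique-incidence antireflection coatings*, Appl. Opt., 47 (2008), pp. 3109–3113.

[2] W. Bergweiler and A. Eremenko, *Distribution of zeros of polynomials with positive coefficients*, Ann. Acad. Sci. Fenn. Math., 40 (2015), pp. 375–383; arXiv:1409.4640.

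[3] A. M. Bruckstein and T. Kailath, *Inverse scattering for discrete transmission-line models*, SIAM Rev., 29 (1987), pp. 359–389.

[4] J. A. Dobrowolski, A. V. Tikhonravov, M. K. Trubetskov, B. T. Sullivan, and P. G. Verly, *Optimal single-band normal-incidence antireflection coatings*, Appl. Opt., 35 (1996), pp. 644–658.

[5] A. Eremenko and A. Fryntov, *Remarks on the Obrechkoff inequality*, Proc. Amer. Math. Soc., 144 (2016), pp. 703–707.

[6] R. M. Fano, *Theoretical limitations on the broadband matching of arbitrary impedances*, J. Franklin Inst., 249 (1950), pp. 57–83, 139–154.

[7] L. Hörmander, *Notions of Convexity*, Birkhäuser, 1994.

[8] O. S. Heavens, *Optical Properties of Thin Solid Films*, Academic Press, 1955.

[9] F. X. Kärtner et al., *Ultrabroadband double-chirped mirror pairs for generation of octave spectra*, J. Opt. Soc. Am. B, 18 (2001), pp. 882–885.

[10] M. A. Kats, *Lower bound on the thickness of broadband dielectric mirrors*, arXiv:2608.26633, 2026.

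[11] N. Matuschek, F. X. Kärtner, and U. Keller, *Theory of double-chirped mirrors*, IEEE J. Sel. Top. Quantum Electron., 4 (1998), pp. 197–208.

[12] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[14] A. Schneck, *Constrained Hardy space approximation II: Numerics*, IWRMM Preprint 09/04, Universität Karlsruhe, 2009.

[15] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society, 2005.

[16] G. Steinmeyer, *Brewster-angled chirped mirrors for high-fidelity dispersion compensation and bandwidths exceeding one optical octave*, Opt. Express, 11 (2003), pp. 2385–2396.

[17] A. V. Tikhonravov, M. K. Trubetskov, T. V. Amotchkina, and J. A. Dobrowolski, *Estimation of the average residual reflectance of broadband antireflection coatings*, Appl. Opt., 47 (2008), pp. C124–C130.

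[18] R. R. Willey, *Predicting achievable design performance of broadband antireflection coatings*, Appl. Opt., 32 (1993), pp. 5447–5451.

[19] L. Young, *Synthesis of multiple antireflection films over a prescribed frequency band*, J. Opt. Soc. Am., 51 (1961), pp. 967–974.
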